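# A Short Proof that Convex and Monotone Stochastic Dynamic Programs Admit an FPTAS

Claude

*Autonomous unpublished manuscript*

## Abstract

Halman, Klabjan, Li, Orlin and Simchi-Levi gave a Fully Polynomial Time Approximation Scheme (FPTAS) for finite-horizon stochastic dynamic programs with one integer state variable, one integer action variable, independent and explicitly listed random variables, and convex or monotone structure. We give a short, self-contained proof of their theorem. One algorithm handles the convex and the monotone cases, for minimization and for maximization. It rests on a single subroutine, which turns an inexact oracle for a convex or monotone function into a step function with few pieces and slightly larger error.

## 1 Introduction

**Dynamic Programming (DP).** We consider the recursion

$$z_t(I)=\min_{x\in\mathcal A_t(I)}E\{g_t(I,x,D_t)+z_{t+1}(f_t(I,x,D_t))\},\qquad z_{T+1}=g_{T+1}. \tag{1}$$

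Here $I$ is a state, $x$ an action, $D_t$ a random variable, $g_t$ a cost and $f_t$ a transition. States and actions are integers written in binary, so there may be exponentially many of each.

**Convex/Monotone DP.** Halman et al. [HKL+08, HKL+14] showed that (1) admits an FPTAS under the convexity or monotonicity conditions recalled in Section 3. They build on the $K$-approximation sets of [HKM+09], develop two calculi, and analyze one algorithm for the convex case and another for the monotone cases. Halman, Nannicini and Orlin [HNO15] later gave a faster scheme for the convex case. Alon and Halman [AH21, AH22] gave frameworks for monotone programs that are easier to apply or strongly polynomial. These later works also use $K$-approximation sets, and each addresses one of the two structures.

**Our results.** We reprove the main theorem of [HKL+08] in all its cases, together with its maximization counterpart (Theorems 3.2 and 3.3 there). The proof has three parts: one approximation subroutine, a check that the exact functions $z_t$ are convex or monotone, and an induction on $t$. It invokes no outside result. Table 1 shows what it replaces.

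| Task | [HKL+08], convex | [HKL+08], monotone | Here, all cases |
|---|---|---|---|
| Compress the value function | find a minimizer, then ApxSet on each side | SubSet | Peel |
| Optimize the action | convex binary search | unions and preimages of approximation sets | Peel, then scan |
| Repair the approximation | convex extension | monotone minorant | not needed |
| Functions whose shape matters | exact and approximate | exact and approximate | exact only |

*Table 1: Ingredients of the two proofs.*

**Our approach.** The two algorithms of [HKL+08] differ because each must keep its approximations convex, or monotone. We drop this requirement. Our subroutine, Peel, repeatedly cuts a piece off an end of the domain at which the oracle is high. A cut never reaches further than a $\delta$ fraction of the current length. Within so short a distance of an end, a convex function can fall only slightly in the direction of that end. It can therefore be treated like a monotone function, and its minimizer never has to be found.

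The closest earlier result is due to Halman [Hal15], who obtains a succinct $(1+\epsilon)L^2$-approximation of a convex function from a non-convex $L$-approximation. A bound that squares the ratio cannot be afforded in each of $T$ periods. For $L\le2$ and small $\delta$, Peel achieves the ratio $(1+O(\delta))L$ on an integer interval, and this is what allows us to iterate it.

Several ingredients are borrowed. From [HKL+08] we take bisection on a non-monotone oracle, minimization over breakpoints, and the treatment of maximization by negation. Rounding values to a geometric scale is standard; see [ŠVV12, HNRS23] for its use in dynamic programs. The midpoint argument in Proposition 5.1 is standard in discrete convex analysis [FT90, MMTT20].

**Organization of the paper.** Sections 2 and 3 give the definitions and state the theorem. Section 4 analyzes Peel, and Section 5 completes the proof. Section 6 contains three extensions, on which the proof does not depend.

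## 2 Preliminaries

### 2.1 Notation

An *interval* is a set $[l..r]$ of consecutive integers. A *step function with $m$ pieces* on a finite set of integers is constant on each of $m$ blocks of successive elements. We store it as a sorted list.

Let $0\le\eta\le1$. We call $h$ an *$\eta$-estimate* of $\varphi$ if, at every point,

$$h-\eta|h|\le\varphi\le h .$$

Note that

$$u\mapsto u-\eta|u|\ \text{ is nondecreasing on }\mathbb R. \tag{2}$$

Hence $\min h$ is an $\eta$-estimate of $\min\varphi$.

Suppose $\eta\le\frac12$. Then $h$ has the same sign as $\varphi$, and $\frac23|\varphi|\le|h|\le2|\varphi|$. So if several functions are all nonnegative or all nonpositive, a nonnegative combination of their $\eta$-estimates is an $\eta$-estimate of the same combination of the functions.

### 2.2 Discrete convex functions

A function $\varphi$ on an interval is *convex* if $2\varphi(x)\le\varphi(x-1)+\varphi(x+1)$ at all interior points. Equivalently, its graph lies on or below each of its chords. Adding two chord inequalities gives

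$$\varphi\left(\left\lfloor\tfrac{p+q}2\right\rfloor\right)+\varphi\left(\left\lceil\tfrac{p+q}2\right\rceil\right)\le\varphi(p)+\varphi(q). \tag{3}$$

A subset of $\mathbb Z^2$ is *integrally convex* if it consists of the integer solutions of a system of inequalities $aI+bx\le c$ with $a,b\in\{-1,0,1\}$.

We call a function *regular* if it is monotone on a finite set of integers or convex on a finite interval. On any block of successive points, a regular function attains its maximum at an end.

## 3 Model statement

In period $t=1,\dots,T$ we observe a state $I\in\mathcal S_t$ and choose $x\in\mathcal A_t(I)$. We then pay $g_t(I,x,D_t)$ and move to $f_t(I,x,D_t)\in\mathcal S_{t+1}$. The terminal cost is $g_{T+1}$. The optimal expected cost from the initial state $I_1$ is the value $z_1(I_1)$ defined by (1).

The variables $D_t$ are independent. The input lists the values $d_{t,1},\dots,d_{t,n_t}$ of $D_t$, which are integer vectors, along with positive integers $q_{t,j}$. The probability of $d_{t,j}$ is $p_{t,j}=q_{t,j}/Q_t$, where $Q_t=\sum_jq_{t,j}$. Costs and transitions are given by oracles.

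**Condition 1.** *Each $\mathcal S_t$ and each $\mathcal A_t(I)$ is a nonempty set of integers of polynomial binary size. Its cardinality is available, and its $k$th element can be found in time logarithmic in that cardinality.*

**Condition 2.** *All costs are nonnegative rationals of polynomial binary size.*

**Condition 3.** *One of the following cases holds, for every period $t$ and every value $d$ of $D_t$.*

(i) **(Convex DP)** *The state and action sets are intervals, $\{(I,x):I\in\mathcal S_t,\ x\in\mathcal A_t(I)\}$ is integrally convex, and $g_{T+1}$ is convex. Moreover,*

$$f_t(I,x,d)=aI+bx+c,\qquad g_t(I,x,d)=u_1(I)+u_2(x)+u_3(f_t(I,x,d)),$$

*with integers $a,b,c$, $|b|\le1$, and convex functions $u_1,u_2,u_3$. All of these may depend on $t$ and $d$.*

(ii) **(Nondecreasing DP)** *The functions $g_{T+1}$, $g_t$ and $f_t$ are nondecreasing in $I$. We have $g_t=g_t^a+g_t^b$, and each of $g_t^a,g_t^b,f_t$ is monotone in $x$. Either all $z_t$ are nondecreasing, or $\mathcal A_t(I)\subseteq\mathcal A_t(I')$ for all $t$ and $I'\le I$.*

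(iii) **(Nonincreasing DP)** *The functions $g_{T+1}$ and $g_t$ are nonincreasing in $I$, and $f_t$ is nondecreasing in $I$. The dependence on $x$ is as in (ii). Either all $z_t$ are nonincreasing, or $\mathcal A_t(I')\subseteq\mathcal A_t(I)$ for all $t$ and $I'\le I$.*

When (1) is a maximization, we use instead:

**Condition 4.** *Condition 3 holds with $g_{T+1},u_1,u_2,u_3$ concave in (i), and with the inclusions reversed in (ii) and (iii).*

These are the conditions of [HKL+08], except that we do not need integer costs in case (i). We make explicit two conventions on which the algorithms of that paper also rely. First, Condition 1 gives access to each individual set $\mathcal A_t(I)$. Second, in the monotone cases $g^a_t$ and $g^b_t$ count as costs, so each has an oracle and satisfies Condition 2. An oracle for their sum would not be enough: telling $\mathbf 1_{x<x^*}+\mathbf 1_{x>x^*}$, with $x^*$ unknown, from the constant $1$ can require a query at every action.

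**Theorem 3.1** ([HKL+08]). *Consider a minimization DP satisfying Conditions 1, 2 and 3, or a maximization DP satisfying Conditions 1, 2 and 4, with optimal value $z^*$. Given $0<\epsilon<1$, one can compute a number in $[z^*,(1+\epsilon)z^*]$, or respectively in $[(1-\epsilon)z^*,z^*]$, in time polynomial in the input size and $1/\epsilon$.*

Negating the costs turns a maximization under Condition 4 into a minimization under Condition 3. From now on we therefore minimize, assume Condition 3, and let the costs be **either all nonnegative or all nonpositive**. In both cases the goal is a function $\tilde z_1$ with

$$0\le\tilde z_1-z_1\le\epsilon|z_1|. \tag{4}$$

## 4 Step approximations from inexact oracles

Fix $\delta$ such that $1/\delta\ge4$ is an integer, and let

$$\Gamma=\{0\}\cup\{\pm(1+\delta)^k:k\in\mathbb Z\}.$$

For a function $h$, let $\hat h(x)$ be the least element of $\Gamma$ that is at least $h(x)$. We compute $\hat h$ only where it is needed. We number the points of the domain $1,\dots,N$ in increasing order, which preserves regularity.

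```
1: Function Peel(h)
2: l ← 1, r ← N
3: while l ≤ r do                                   (one phase)
4:    H ← max{ĥ(l), ĥ(r)}; call a point v high if ĥ(v) ≥ H
5:    while l ≤ r and r is high do                  (one cut)
6:       y ← l + ⌈(r − l)/(1 + δ)⌉
7:       if y is not high, replace it by a high point
            of [y+1..r] whose left neighbor is not high
8:       set s ← H on [y..r], and r ← y − 1
9:    perform the mirror image of Steps 5–8 at the left end
10: return s
```

*Algorithm 1: Constructing a step function from an oracle $h$.*

Step 7 is done by bisection, keeping a non-high point on the left and a high point on the right until they are adjacent. This works for any $h$.

**Theorem 4.1.** *Let $\varphi$ be a regular function on $N$ points whose nonzero values have absolute value in $[1/U,U]$, where $U\ge2$. Let $h$ be any $\eta$-estimate of $\varphi$, with $\eta\le\frac12$. Then $\mathrm{Peel}(h)$ is an $(\eta+3\delta)$-estimate of $\varphi$. It has $O(R)$ pieces, where $R=\delta^{-1}\log(NU)$, and is found with $O(R\log 2N)$ evaluations of $h$.*

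*Proof.* We begin with the error. Rounding gives $0\le\hat h-h\le\delta|\hat h|$, so

$$0\le\hat h-\varphi\le\delta|\hat h|+\eta(1+\delta)|\hat h|.$$

Thus $\hat h$ is an $\eta'$-estimate of $\varphi$, where $\eta'=\eta+2\delta\le1$.

Fix a phase and put $G=H-\varphi$. When the phase starts, $\varphi\le\hat h\le H$ at both ends. By regularity, $G\ge0$ on $[l..r]$ throughout the phase. At a high point $v$, (2) gives $\varphi(v)\ge H-\eta'|H|$, that is, $G(v)\le\eta'|H|$.

Consider a cut $[y..r]$ and a point $x$ in it; cuts at the left end are symmetric. Both $y$ and $r$ are high, and $y-l\ge(r-l)/(1+\delta)$. If $\varphi$ is monotone or $l=r$, then $G(x)\le\max\{G(y),G(r)\}$. Otherwise $G$ is concave and $l<y\le x$, so

$$G(y)\ \ge\ \frac{y-l}{x-l}\,G(x)+\frac{x-y}{x-l}\,G(l)\ \ge\ \frac{G(x)}{1+\delta}. \tag{5}$$

In either case $0\le G(x)\le(1+\delta)\eta'|H|\le(\eta+3\delta)|H|$. Since $s(x)=H$, this is the claimed error.

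We now count the cuts. A phase ends when the interval is empty or neither of its ends is high. So $H$ strictly decreases from phase to phase. The nonzero values of $|h|$ lie in $[1/(2U),2U]$, so $\hat h$ takes $O(\delta^{-1}\log U)$ values, and this bounds the number of phases.

A cut that uses bisection leaves a non-high end, so each phase has at most two such cuts. Any other cut replaces $r-l$ by a number smaller than $(r-l)/(1+\delta)$. This can happen at most $2+\log_{1+\delta}N$ times in the whole run. There are thus $O(R)$ cuts, each producing one piece with $O(\log 2N)$ evaluations. □

## 5 An FPTAS for Convex and Monotone DP

Let $F_t(I,x)$ be the expectation in (1). For fixed $t$ and $I$, write it as

$$F_t(I,x)=\sum_i w_i\varphi_i(x),\qquad x\in\mathcal A_t(I),$$

where each value $d=d_{t,j}$ contributes the following terms $\varphi_i$, each with weight $w_i=p_{t,j}$:

- the future cost $z_{t+1}(f_t(I,\cdot,d))$;
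- the cost $g_t(I,\cdot,d)$ in the convex case, or its two parts $g^a_t(I,\cdot,d)$ and $g^b_t(I,\cdot,d)$ in the monotone cases.

Given an approximation $\tilde z_{t+1}$, let $h_i$ be $\varphi_i$ with $\tilde z_{t+1}$ in place of $z_{t+1}$. Define

$$\bar z_t(I)=\min_{x\in\mathcal A_t(I)}\ \sum_i w_i\,\mathrm{Peel}(h_i)(x). \tag{6}$$

The sum in (6) is a step function. We minimize it by trying the first point of every piece of every summand.

```
1: Procedure FPTAS
2: δ ← 1/⌈12T/ε⌉,  z̃_{T+1} ← g_{T+1}
3: for t := T downto 1 do
4:    z̃_t ← Peel(z̄_t), answering each query to z̄_t by (6)
```

*Algorithm 2: The FPTAS, for all cases.*

The only structural fact we need concerns the exact functions.

**Proposition 5.1 (Regularity Invariant).** *Under Condition 3, every $z_t$ and every term $\varphi_i$ is regular.*

*Proof.* We show by backward induction that $z_t$ is convex, nondecreasing or nonincreasing, according to the case. The claim about the terms then follows, because $f_t$ is affine in $x$ in case (i) and monotone in $x$ otherwise. The base case $z_{T+1}=g_{T+1}$ is part of Condition 3.

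In case (ii) there is nothing to prove unless we are given the inclusions. Let $I'\le I$, and let $x$ be optimal at $I$. Then $x$ is feasible at $I'$, and

$$z_t(I')\le F_t(I',x)\le F_t(I,x)=z_t(I).$$

Case (iii) is the same with $I$ and $I'$ exchanged.

In case (i), let $x'$ and $x''$ be optimal at $I-1$ and $I+1$. Put

$$P'=(I-1,x'),\quad P''=(I+1,x''),\quad P^-=\left(I,\left\lfloor\tfrac{x'+x''}2\right\rfloor\right),\quad P^+=\left(I,\left\lceil\tfrac{x'+x''}2\right\rceil\right).$$

Let $\lambda(I,x)=aI+bx+c$ be any affine form with integer coefficients and $|b|\le1$. The integers $\lambda(P^-)$ and $\lambda(P^+)$ differ by at most one, and their sum is $\lambda(P')+\lambda(P'')$. They are therefore, in some order, the floor and the ceiling of the mean of $\lambda(P')$ and $\lambda(P'')$.

In particular, neither exceeds $\max\{\lambda(P'),\lambda(P'')\}$. Applied to the inequalities defining the feasible pairs, this shows that $P^-$ and $P^+$ are feasible. Moreover, $F_t$ is a nonnegative combination of convex functions of such forms. Applying (3) to each of them gives

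$$2z_t(I)\le F_t(P^-)+F_t(P^+)\le F_t(P')+F_t(P'')=z_t(I-1)+z_t(I+1).\qquad\square$$

*Proof of Theorem 3.1.* We first bound the values. By Condition 2 there is a polynomially bounded $\beta$ such that every nonzero cost has absolute value in $[2^{-\beta},2^\beta]$. Each $z_t(I)$ is the expectation, under an optimal policy, of a sum of at most $2T+1$ costs of one sign. Every scenario has probability at least $1/\prod_tQ_t$. So the range assumption of Theorem 4.1 holds for all $z_t$ and $\varphi_i$ with

$$U=(2T+1)\,2^\beta\prod_tQ_t,$$

and $\log U$ is polynomial in the input size.

Next we show that $\tilde z_t$ is an $\eta_t$-estimate of $z_t$, where $\eta_t=6(T+1-t)\delta\le\epsilon/2$. This is clear for $t=T+1$. Assume it for $t+1$.

Each $h_i$ is then an $\eta_{t+1}$-estimate of the regular function $\varphi_i$. By Theorem 4.1, $\mathrm{Peel}(h_i)$ is an $(\eta_{t+1}+3\delta)$-estimate of $\varphi_i$. The weighted sum and the minimum in (6) preserve this error (Section 2.1), so $\bar z_t$ is an $(\eta_{t+1}+3\delta)$-estimate of the regular function $z_t$. A second use of Theorem 4.1 completes the induction. For $t=1$ we get

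$$0\le\tilde z_1-z_1\le\tfrac\epsilon2|\tilde z_1|\le\epsilon|z_1|,$$

which is (4).

Finally we bound the running time. Let $n=\max_tn_t$, and let $N\ge2$ bound the cardinalities of the state and action sets. By Condition 1, $\log N$ is polynomial. Put $R=\delta^{-1}\log(NU)$.

Each period evaluates (6) at $O(R\log N)$ states. Each such evaluation calls Peel at most $3n$ times, and so evaluates the $h_i$ at $O(nR\log N)$ points. Evaluating an $h_i$ takes $O(1)$ oracle calls and at most one lookup in the stored list $\tilde z_{t+1}$. The total number of oracle calls is

$$O\!\left(\frac{nT^3}{\epsilon^2}\,\log^2(NU)\,\log^2N\right). \tag{7}$$

Every value produced by Peel is $0$ or $\pm(1+\delta)^k$ with $|k|=O(R)$. Every sum in (6) combines at most $3n$ such numbers with input probabilities. So all numbers have polynomial binary size, and the rounding, lookups and scans take polynomial time. □

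## 6 Extensions

### 6.1 Near-optimal policies

Under the hypotheses of Theorem 3.1, the algorithm also yields a policy with relative error at most $\epsilon$. Run it with $\gamma=\epsilon/(2T)$ in place of $\epsilon$. In period $t$ and state $I$, play an action $\pi_t(I)$ attaining the minimum in (6).

Put $\kappa=1+\gamma$ for nonnegative costs and $\kappa=1-\gamma$ for nonpositive costs. The proof above gives

$$F_t(I,\pi_t(I))\le\bar z_t(I)\le\kappa z_t(I).$$

Let $V_t$ be the expected cost of this policy from period $t$ on, so that $V_{T+1}=z_{T+1}$. For either sign we have $g_t\le\kappa^{T-t}g_t$. Hence $V_{t+1}\le\kappa^{T-t}z_{t+1}$ implies

$$V_t(I)\le\kappa^{T-t}F_t(I,\pi_t(I))\le\kappa^{T+1-t}z_t(I).$$

Therefore $V_1\le\kappa^Tz_1\le z_1+\epsilon|z_1|$.

### 6.2 Non-exact evaluation of cost functions

Suppose the costs, including $g_t^a$ and $g_t^b$, are available only through deterministic $\frac\epsilon4$-estimates computable in time polynomial in the input size and $1/\epsilon$. Halve $\delta$ and take $\eta_t=\frac\epsilon4+6(T+1-t)\delta$. The proof of Theorem 3.1 is otherwise unchanged.

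In particular, the estimates need not be convex in the convex case. Their convexity is assumed in [HKL+08, Section 10.5], and [Hal15] provides an earlier way around that assumption.

### 6.3 A faster variant for Convex DP

The explicit factor $T^3/\epsilon^2$ in (7) matches the bound of [HKL+08] for monotone programs. For convex programs that paper has $T^2/\epsilon$. With exact cost oracles, a small change recovers this factor.

Replace each $\tilde z_t$ by its greatest convex minorant, which is the lower convex hull of the endpoints of its pieces. This function lies between $z_t$ and $\tilde z_t$, so by (2) it is still an $\eta_t$-estimate. The sum $\sum_iw_ih_i$ is now convex in $x$. Define $\bar z_t(I)$ as its exact minimum, found by bisection on the sign of its successive differences. The induction goes through as before, and the number of oracle calls falls to

$$O\!\left(\frac{nT^2}{\epsilon}\,\log(NU)\,\log^2N\right).$$

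## 7 Concluding remarks and future research

In the proof of Theorem 3.1, Condition 3 serves only to make the functions $z_t$ and the terms $\varphi_i$ regular. The same proof therefore covers any program that satisfies Conditions 1 and 2 and has this regularity, even if some of these functions are convex and others monotone. Peel does not need to be told which is which.

The restriction to short cuts makes (5) possible, and it costs the term $\delta^{-1}\log N$ in our bound on the number of pieces. We do not know whether an equally simple procedure avoids this term.
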